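# A Short Proof of the Exploration Bound for Navigating in MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lim and Auer (2012) state that $O\big(SAL^3\varepsilon^{-3}\log^3\frac{SAL}{\varepsilon\delta}\big)$ exploration steps suffice to learn to navigate to all incrementally reachable states of a countable MDP. We give a short, self-contained proof of this guarantee, using a pared-down version of their algorithm. The only concentration tools are Hoeffding's lemma and Ville's inequality. The same argument gives the bound $\tilde O(SAL^2/\varepsilon^2)$, which they left open.

**Keywords:** autonomous exploration, reinforcement learning, optimism, sample compression

## 1. Introduction

An agent that receives no rewards can still be judged by how quickly it learns to move around. Lim and Auer (2012) formalized this task and bounded the exploration of their algorithm UcbExplore. Their bound is nearly linear in the number $S$ of states learned, however large the rest of the environment is. Their analysis needs a state discovery phase, three kinds of rounds and a variance estimate, and it has a known gap for infinite state spaces (Tarbouriech et al., 2020). Later analyses (Tarbouriech et al., 2020; Cai et al., 2022; Chen et al., 2023) treat more demanding objectives, but incur terms quadratic in $S$.

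We prove every guarantee in the main theorem of Lim and Auer, under their assumptions. The simplification comes partly from the analysis and partly from the algorithm. We drop state discovery and failure rounds, and we use a simpler bonus and a one-sided test. Our theorem concerns this reduced algorithm, and we make no claim about the unmodified pseudo-code of UcbExplore.

## 2. Problem Definition

The environment has a countable state space $\mathcal S$, a set $\mathcal A$ of $A<\infty$ actions, unknown transition probabilities $P(\cdot|s,a)$, and a starting state $s_0$. One action, RESET, leads from every state to $s_0$. We take $A\ge2$, since otherwise there is nothing to explore.

Policies may depend on the history. A *policy on* $\mathcal G\subseteq\mathcal S$ plays RESET in all states outside $\mathcal G$. We write $\tau(s|\pi)$ for the expected time that $\pi$ takes to get from $s_0$ to $s$.

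**Definition 1 ($\mathcal S_L^\rightarrow$, Lim and Auer, 2012)** *For a partial order $\prec$ on $\mathcal S$, let $\mathcal S_L^\prec$ be the smallest set that contains $s_0$ and contains $s$ whenever $\tau(s|\pi)\le L$ for some policy $\pi$ on $\{s'\in\mathcal S_L^\prec: s'\prec s\}$. Let $\mathcal S_L^\rightarrow=\bigcup_\prec\mathcal S_L^\prec$.*

Call a sequence of distinct states $g_0=s_0,g_1,\dots,g_d$ an *$L$-chain* if for each $j\ge1$ some policy $\pi$ on $\{g_0,\dots,g_{j-1}\}$ has $\tau(g_j|\pi)\le L$.

**Proposition 2** *Every $L$-chain lies in $\mathcal S_L^\rightarrow$, and some $L$-chain contains all of $\mathcal S_L^\rightarrow$. In particular, $\mathcal S_L^\rightarrow$ is finite.*

Appendix A has the proof. Our result is the following guarantee for the algorithm LeanExplore of Section 3. As in UcbExplore, an accuracy $\varepsilon>1$ is first replaced by $1$.

**Theorem 3** *Let $L\ge1$, $\varepsilon\in(0,1]$ and $\delta\in(0,1)$. With probability at least $1-\delta$,* LeanExplore *stops and returns a set $\mathcal K$ and policies $\pi_s$ such that*

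- *$\mathcal S_L^\rightarrow\subseteq\mathcal K\subseteq\mathcal S^\rightarrow_{(1+\varepsilon)L}$,*
- *$\tau(s|\pi_s)\le(1+\varepsilon)L$ for all $s\in\mathcal K$,*
- *with $S=|\mathcal K|$, the number of exploration steps is*
$$O\left(\frac{SAL^2}{\varepsilon^2}\Big(\log\frac{8L}{\varepsilon}\Big)^4\Big(\log\frac{SAL}{\varepsilon\delta}\Big)^3\right).$$

Since $(\log 8x)^4=O(x)$ for $x\ge1$, this is $O\big(\frac{SAL^3}{\varepsilon^3}(\log\frac{SAL}{\varepsilon\delta})^3\big)$, the bound in Theorem 8 of Lim and Auer.

## 3. Algorithm LeanExplore

The algorithm (Figure 1) grows a set $\mathcal K$ of known states. In each round it picks a target that looks reachable and tries out a policy for it. Its parameters are
$$H=\Big\lceil4L\log\frac{8L}\varepsilon\Big\rceil,\qquad \eta=\frac{\varepsilon L}{16H},\qquad \theta=1-\frac{(1+\varepsilon)L}{2H},\qquad \beta_r=\frac1\eta\log\frac{8Hr^3}{\delta}.$$
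Note that $H\ge8L$ and $\beta_r\ge1$.

> Set $\mathcal K=\{s_0\}$, let $\pi_{s_0}$ be arbitrary, and start with empty lists (Section 3.1). For rounds $r=1,2,\dots$:
>
> **(a) Plan.** The candidates are the states outside $\mathcal K$ that occur in some list, and a dummy target $\bot\notin\mathcal S$. Compute the optimistic values $u$ of each candidate (Section 3.2). If no candidate has $u_0(s_0)\ge\theta+3\eta$, stop. Otherwise let $g$ be one that does, and let $\pi$ be its optimistic policy.
>
> **(b) Evaluate.** Play episodes of $\pi$ with target $g$. After each episode:
>
> - If the scores $R$ of this round satisfy $\sum(R-\theta-\eta)>\beta_r$, add $g$ to $\mathcal K$, let $\pi_g$ be the repetition of $\pi$, and end the round.
> - Otherwise, end the round if some $n(c)$ has changed.

Figure 1: Algorithm LeanExplore

### 3.1. Episodes and Samples

An *episode* with target $g$ starts in $s_0$ and lasts until $g$ is reached or $H$ steps have been taken. It is followed by one RESET. Its *score* $R$ is $1-\frac t{2H}$ if $g$ is reached at time $t\le H$, and $0$ otherwise. The *repetition* of $\pi$ plays episodes of $\pi$ until one reaches $g$. The target $\bot$ always scores $0$, so it never enters $\mathcal K$.

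A *cell* is a triple $c=(t,s,a)$ with $0\le t<H$. It is a *cell of $\mathcal K$* if $s\in\mathcal K$. Whenever $a$ is played in a known state $s$ at time $t$ of an episode, the next state is appended to the list $y(c,1),y(c,2),\dots$ of this cell. Let $n(c)$ be the length of the list, rounded down to one of the *levels* $0,1,2,4,8,\dots$.

### 3.2. Computing Optimistic Policies

In round $r$, the values $u_t:\mathcal S\to[0,1]$ for a target $g\notin\mathcal K$ are defined backwards in time. Put $u_t(g)=1-\frac t{2H}$ if $g\neq\bot$, and $u_H(s)=0$ for $s\ne g$. For $t<H$ and $s\notin\mathcal K\cup\{g\}$, put $u_t(s)=u_{t+1}(s_0)$. For $t<H$ and $s\in\mathcal K$, put
$$u_t(s)=\max_a\ \min\left\{1,\ \frac{\beta_r+\sum_{i\le n(c)}u_{t+1}(y(c,i))}{\max\{1,n(c)\}}\right\},\qquad c=(t,s,a).\tag1$$
The optimistic policy plays a maximizing action in $\mathcal K$ and RESET elsewhere.

If a state $g\notin\mathcal K$ occurs in no list, then by backward induction the values for $g$ and for $\bot$ agree at all states other than $g$. So $\bot$ stands in for all unseen states, and no discovery phase is needed.

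## 4. Analysis of Algorithm LeanExplore and Proof of Theorem 3

The test in step (b) keeps the average score from rising much above $\theta+\eta$. A regret bound keeps it from falling much below $\theta+2\eta$. Both can hold only in a short run. Where a lemma below is followed by a sketch, its complete proof is in Appendix B.

For a bounded random variable $Y$, define the exponential means
$$\mathbb E^+Y=\tfrac1\eta\log\mathbb Ee^{\eta Y},\qquad\mathbb E^-Y=-\tfrac1\eta\log\mathbb Ee^{-\eta Y}.$$
For $c=(t,s,a)$, write $P_c^\pm f=\mathbb E^\pm f(y)$, where $y\sim P(\cdot|s,a)$. Hoeffding's lemma (Hoeffding, 1963) says that $\mathbb Ee^{x(Y-\mathbb EY)}\le e^{x^2/2}$ for $Y\in[0,2]$ and real $x$. With Jensen's inequality it gives
$$\mathbb E^-Y\le\mathbb EY\le\mathbb E^+Y\le\mathbb E^-Y+\eta\qquad\text{for }Y\in[0,2].\tag2$$

Ville's inequality (Ville, 1939) says that a nonnegative martingale starting at $1$ ever exceeds $z$ with probability at most $1/z$. Let $Y_1,Y_2,\dots$ be bounded and adapted to a filtration $(\mathcal F_i)$. Each of the statements
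$$\forall n:\ \sum_{i\le n}\big(Y_i-\mathbb E^+[Y_i|\mathcal F_{i-1}]\big)\le\beta,\qquad\quad\forall n:\ \sum_{i\le n}\big(\mathbb E^-[Y_i|\mathcal F_{i-1}]-Y_i\big)\le\beta\tag3$$
then fails with probability at most $e^{-\eta\beta}$, because the exponential of $\eta$ times either sum is such a martingale.

We may suppose that a *table* of independent entries $y(c,i)\sim P(\cdot|s,a)$ is drawn in advance, for all cells $c=(t,s,a)$ and all $i\ge1$, and that the lists reveal it entry by entry. This does not change the law of the run.

### 4.1. Bound on the Number of Rounds

The following notation is used throughout. Suppose that an $N$-th episode is played, counting over the whole run. Let $m$ be its round and $k$ the size of $\mathcal K$ at the start of that round. Put
$$\ell=\lfloor\log_2N\rfloor+2,\qquad M=kAH\ell,\qquad\iota=\log\frac{2MN}\delta .$$
Thus $\ell$ is the number of levels not exceeding $N$. Sums over $c$ range over the $kAH$ cells of these $k$ states.

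**Lemma 4** *We have $m\le M$ and $\eta\beta_m\le4\iota$.*

**Proof** An episode uses each cell at most once, so no list is longer than $N$. Every earlier round enlarged $\mathcal K$ or raised the level of a cell. Hence $m-1\le(k-1)+kAH(\ell-1)<M$, and $\eta\beta_m\le\log(8M^4/\delta)\le4\iota$. ∎

### 4.2. Policy Evaluation

We first translate between scores and hitting times.

**Lemma 5** *(a) If some policy $\pi$ on $\mathcal G$ has $\tau(g|\pi)\le L$, then some stationary deterministic policy on $\mathcal G$ has $\mathbb ER\ge\theta+4\eta$ for target $g$.*

*(b) If a policy has $\mathbb ER\ge\theta$ for target $g$, then its repetition $\pi_g$ has $\tau(g|\pi_g)\le(1+\varepsilon)L$.*

**Proof Sketch** In (a), RESET puts every state within $L+1$ expected steps of $g$, so the best policy has a hitting time with a geometric tail. Part (b) is a renewal equation. ∎

**Lemma 6** *With probability at least $1-\delta/4$, all output policies satisfy $\tau(g|\pi_g)\le(1+\varepsilon)L$, and $\mathcal K\subseteq\mathcal S^\rightarrow_{(1+\varepsilon)L}$ throughout the run.*

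**Proof** Condition on the history up to the choice of $g$ and $\pi$ in round $r$. If $\mathbb ER<\theta$, then $\mathbb E^+R<\theta+\eta$ by (2). By (3), the round then adds $g$ with probability at most $e^{-\eta\beta_r}$. These probabilities sum to at most $\delta/4$. Outside these events Lemma 5(b) applies to every output policy. Each is a policy on the previously known states, so $\mathcal K$ in order of insertion is a $(1+\varepsilon)L$-chain. Now use Proposition 2. ∎

### 4.3. Optimism

**Lemma 7** *With probability at least $1-\delta/4$, the algorithm does not stop while $\mathcal S_L^\rightarrow\not\subseteq\mathcal K$.*

**Proof Sketch** Fix a chain containing $\mathcal S_L^\rightarrow$ and a good policy for each of its states. The recursion (1) is monotone, so it suffices to apply (3) to the $\mathbb E^-$-values of these policies, which do not depend on the data. ∎

### 4.4. Regret Bound

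Let $\mathcal K_r$, $g_r$, $n_r$ and $u^r$ be the known set, target, levels and values used in round $r$. We measure how far the samples of a cell $c=(t,s,a)$ ever mislead the planner by
$$D(c)=\max_{r\le m}\ \sum_{i\le n_r(c)}\Big(u^r_{t+1}(y(c,i))-P_c^+u^r_{t+1}\Big).\tag4$$
The sum for $r=1$ is empty, so $D(c)\ge0$. The function $u^r_{t+1}$ depends on the samples of $c$ through $\mathcal K_r$, $g_r$ and $n_r$, so (3) does not apply to (4). The key point is that only the total over all cells has to be small.

**Lemma 8** *With probability at least $1-\delta/4$, for every episode $N$ that is played, $\ \eta\sum_cD(c)\le6M\iota$.*

**Proof Sketch** If each target is named by a position where it occurs in the table, then the whole sequence $(\mathcal K_r,g_r,n_r)_{r\le m}$ is described by $O(M\iota)$ bits. For a fixed sequence, the bounds on the exponential moments of the $D(c)$ multiply. So the union bound over sequences is paid once for all cells together. ∎

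**Lemma 9** *Let $R_e$ be the score of episode $e$. With probability at least $1-\delta/4$, for every episode $N$ that is played,*
$$\sum_{e\le N}(\theta+2\eta-R_e)\le\beta_1+2\ell\sum_c\big(\beta_m+D(c)\big).$$

**Proof Sketch** In an episode, the value $u_t(s_t)$ starts at $\theta+3\eta$ or more and ends at $R$. A step through a cell $c$ of level $n$ lowers it by at most $(\beta_m+D(c))/\max\{1,n\}$ in $\mathbb E^+$-mean. The cell stays at that level for at most $\max\{1,n\}$ uses. ∎

### 4.5. Proof of Theorem 3

**Proof** With probability at least $1-\delta$, the conclusions of Lemmas 6–9 all hold. Suppose that they do, and that episode $N$ is played. Within a round, the sum tested in step (b) never exceeds $\beta_r+1$. Therefore
$$\sum_{e\le N}(R_e-\theta-\eta)\le m(\beta_m+1)\le2M\beta_m .$$
Adding Lemma 9 gives $\eta N\le5M\beta_m+2\ell\sum_cD(c)$. By Lemmas 4 and 8,
$$\eta^2N\le20M\iota+12\ell M\iota\le22\,kAH\ell^2\iota .$$
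With $B=kAH/\eta^2$, this gives $N=O(B\log^3(BN/\delta))$. Using $\log^3x=O(\sqrt x)$ we get $N=O(B^3/\delta)$. Substituting this into the logarithm yields
$$N=O\big(B\log^3(B/\delta)\big).$$

By Lemma 6 and Proposition 2, $k\le|\mathcal S^\rightarrow_{(1+\varepsilon)L}|<\infty$. So $N$ is bounded and the algorithm stops. Lemmas 6 and 7 now give the first two claims.

For the third, let $N$ be the last episode and note that $k\le S$. The run has at most $(H+1)N$ steps, and
$$HB=\frac{256\,kAH^4}{\varepsilon^2L^2}=O\Big(\frac{SAL^2}{\varepsilon^2}\log^4\frac{8L}\varepsilon\Big),\qquad\log\frac B\delta=O\Big(\log\frac{SAL}{\varepsilon\delta}\Big).\qquad∎$$

### 4.6. Discussion

The plan of the proof is that of Lim and Auer: choose targets optimistically, plan with separate samples for each time step, test policies by running them, and compare the test results with a regret bound. The dummy target replaces their state discovery. The one-sided test replaces their case analysis of rounds and their use of Bernstein's inequality.

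Tarbouriech et al. (2020, Appendix E) point out two problems in the original analysis. The first is that concentration is applied to rounds selected by their outcome, which they repair. It does not arise here, as Lemma 9 sums over all episodes. The second concerns infinite state spaces, which they exclude. Lemmas 7 and 8 do not involve the size of $\mathcal S$.

The algorithms of Tarbouriech et al. (2020), Cai et al. (2022) and Chen et al. (2023) find a nearly shortest route to each state, which we do not. The last two also have leading terms linear in $L$. However, all three have terms quadratic in the number of reachable states, and Cai et al. count the states of $\mathcal S_{2L}^\rightarrow$. Their results therefore do not imply the bound of Lim and Auer.

Several of our ingredients are borrowed. The closest precedent for Lemma 8 is the union bound over "profiles" of Zhang et al. (2024), for finite-horizon MDPs with a fixed state space and reward. We extend it to data-dependent targets and known sets by naming states through their positions, as in sample compression (Littlestone and Warmuth, 1986). Replanning when a count doubles follows Jaksch et al. (2010). Proving optimism against fixed value functions follows Azar et al. (2017). Bonuses proportional to $1/n$ appear in Kolter and Ng (2009) and Lee and Oh (2025). The exponential means come from risk-sensitive control (Howard and Matheson, 1972). Proposition 2 restates facts from Lim and Auer and from Chen et al., and the renewal equation in Lemma 5(b) is Lim and Auer's.

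## Appendix A. Proofs for Section 2

### A.1. Proof of Proposition 2

**Proof** Order the states of an $L$-chain by their indices. By induction they all lie in $\mathcal S_L^\prec$ for this order.

Let $h=\lceil2L\rceil$. If $\tau(s|\pi)\le L$, then $\pi$ visits $s$ within $h$ steps with probability at least $1/2$. Uniformly random actions therefore do so with probability at least $A^{-h}/2$. Since $h$ steps visit at most $h+1$ states, there are at most $2(h+1)A^h$ such states $s$.

Hence there is a longest $L$-chain. Its set of states $\mathcal G$ contains every state that a policy on $\mathcal G$ reaches in at most $L$ expected steps, since otherwise the chain could be extended. A policy on a subset of $\mathcal G$ is also a policy on $\mathcal G$. So for every $\prec$, the set $\mathcal G$ is closed under the rule of Definition 1, and $\mathcal S_L^\prec\subseteq\mathcal G$. ∎

## Appendix B. Proofs for Section 4

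### B.1. Proof of Lemma 5

**Proof** For a given policy, let $T$ be the hitting time of $g$ and let $p=\Pr(T>H)$. By the definition of the score,
$$2H(1-\mathbb ER)=\mathbb E\min\{T,H\}+Hp.\tag5$$

(a) Let $v(s)$ be the infimum, over policies on $\mathcal G$, of the expected time from $s$ to $g$. Then $v(g)=0$ and $v(s_0)\le L$. Using RESET, $1\le v(s)\le L+1\le2L$ for $s\neq g$. Conditioning on the first step shows that each $s\ne g$ has an action $a$, equal to RESET if $s\notin\mathcal G$, with
$$\sum_{s'}P(s'|s,a)v(s')\le v(s)-1\le\Big(1-\frac1{2L}\Big)v(s).$$
Play these actions. Summing the first inequality along the trajectory gives $\mathbb E\min\{T,H\}\le L$. Iterating the second, and using $v\ge1$ away from $g$, gives $p\le Le^{-H/(2L)}$. Since $H\le4Le^{H/(4L)}$, we get $Hp\le4L^2e^{-H/(4L)}\le\varepsilon L/2$. So (5) is at most $(1+\varepsilon/2)L$, which means $\mathbb ER\ge\theta+4\eta$.

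(b) Let $L'=(1+\varepsilon)L$. By assumption (5) is at most $L'$. As $H\ge L'+1$, it follows that $p<1$ and $\mathbb E\min\{T,H\}+p\le(1-p)L'$. The repetition starts afresh, after one RESET, whenever an episode misses $g$. Hence
$$\tau(g|\pi_g)=\sum_{j\ge0}p^j\big(\mathbb E\min\{T,H\}+p\big)\le L'.\qquad∎$$

### B.2. Proof of Lemma 7

**Proof** Fix an $L$-chain $g^*_0,\dots,g^*_d$ containing $\mathcal S_L^\rightarrow$. For $j\ge1$, let $\mathcal G_j=\{g^*_0,\dots,g^*_{j-1}\}$, and let $\pi^j$ be the policy on $\mathcal G_j$ that Lemma 5(a) provides for $g^*_j$. Let $f^j_t(s)\in[0,1]$ be $\mathbb E^-R$ for an episode with target $g^*_j$ that is continued by $\pi^j$ from state $s$ at time $t$. By (2), $f^j_0(s_0)\ge\theta+3\eta$. By the Markov property,
$$f^j_t(s)=P_c^-f^j_{t+1}\qquad\text{for }t<H,\ s\ne g^*_j,\ c=(t,s,\pi^j(s)).$$
The functions $f_t^j$ are not random. Apply (3) to the table entries of each of the $jH$ cells $c=(t,s,\pi^j(s))$ with $s\in\mathcal G_j$. Except with probability $\sum_jjHe^{-\eta\beta_j}\le\delta/4$, we obtain for all $j$, all these cells and all $n$ that
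$$\beta_j+\sum_{i\le n}f^j_{t+1}(y(c,i))\ge nf^j_t(s).\tag6$$

Assume (6), and consider a round $r$ that starts with $\mathcal S_L^\rightarrow\not\subseteq\mathcal K$. Let $g^*_j$ be the first state of the chain outside $\mathcal K$. Then $\mathcal G_j\subseteq\mathcal K$, so $j\le|\mathcal K|\le r$ and $\beta_j\le\beta_r$. Let $u$ be the values of Section 3.2 for target $g^*_j$. We show $u_t\ge f^j_t$ by backward induction. Equality holds at $t=H$ and at $s=g^*_j$. Two cases remain.

- If $s\in\mathcal G_j$, take $a=\pi^j(s)$ in (1). If $n(c)=0$, then $u_t(s)=1$. Otherwise the induction hypothesis and (6) give $u_t(s)\ge f_t^j(s)$.
- If $s\notin\mathcal G_j$, then $f^j_t(s)=f^j_{t+1}(s_0)\le u_{t+1}(s_0)\le u_t(s)$. The last step holds by definition for $s\notin\mathcal K$, and by taking $a=\text{RESET}$ in (1) for $s\in\mathcal K$.

Thus $u_0(s_0)\ge\theta+3\eta$. Either $g^*_j$ is a candidate, or it occurs in no list and $\bot$ has the same value at $s_0$. In both cases the algorithm does not stop. ∎

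### B.3. Proof of Lemma 8

**Proof** Fix integers $N,k\ge1$. They determine $\ell$, $M$ and $\iota$. A *script* consists of

- a length $m\le M$;
- sets $\mathcal K_r\subseteq\mathcal S$ and targets $g_r\in(\mathcal S\setminus\mathcal K_r)\cup\{\bot\}$ for $r\le m$, with $\mathcal K_1=\{s_0\}$, $\mathcal K_{r+1}\in\{\mathcal K_r,\mathcal K_r\cup\{g_r\}\}$ and $|\mathcal K_m|=k$;
- levels $n_1(c)\le\dots\le n_m(c)\le N$ for each cell $c$ of $\mathcal K_m$;
- for each $r$ with $g_r\ne\bot$, an *address* $(c_r,i_r)$, where $c_r$ is a cell of $\mathcal K_r$ and $i_r\le N$.

Scripts are not random, and there are countably many. A script *fits* the table if $y(c_r,i_r)=g_r$ for all its addresses. If the algorithm plays episode $N$ with $k$ known states, then its run up to that point is described by a script that fits.

*Few scripts fit.* Given the table, a fitting script can be reconstructed from the following data:

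- its length;
- for each round, the address or $\bot$, and whether the target joins the known set (at most $2MN$ choices per round);
- for each cell and each positive level up to $N$, the first round, if any, in which the cell has at least that level (fewer than $M$ pairs, with at most $2M$ choices each).

So at most $M(2MN)^M(2M)^M\le(2MN)^{3M}$ scripts fit any one table. Taking expectations,
$$\sum_\sigma\Pr(\sigma\text{ fits})\le(2MN)^{3M}.\tag7$$

*One script.* Fix a script $\sigma$ with $\Pr(\sigma\text{ fits})>0$. Through Section 3.2 and (4), it defines $u^r_t$ and $D(c)$ as functions of the table, whatever the algorithm does. The function $u^r_{t+1}$ now depends only on cells with time greater than $t$.

Let $D'_r(c)$ be the $r$-th sum in (4) with all addressed entries left out, and let $D'(c)=\max_rD'_r(c)$. There are at most $M$ addresses, and each summand in (4) is at most $1$. So
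$$\sum_cD(c)\le M+\sum_cD'(c).\tag8$$

Condition on the event that $\sigma$ fits. This fixes the addressed entries and leaves the others independent, with their original laws. Condition further on all cells with time greater than $t$. The variables $D'(c)$ for the cells with time $t$ are then independent, and $\mathbb Ee^{\eta D'_r(c)}=1$ by the definition of $P_c^+$. Hence $\mathbb Ee^{\eta D'(c)}\le\sum_r\mathbb Ee^{\eta D'_r(c)}\le M$.

For a cell with time $t$, the variable $D'(c)$ does not depend on cells with smaller times. We can therefore integrate out the cells with times $0,1,\dots,H-1$, in this order, and obtain
$$\mathbb E\Big[e^{\eta\sum_cD'(c)}\,\Big|\,\sigma\text{ fits}\Big]\le M^{kAH}\le(2MN)^M.$$

*All scripts.* By Markov's inequality and (7), the probability that some fitting script has $\eta\sum_cD'(c)>5M\iota$ is at most
$$(2MN)^{4M}e^{-5M\iota}\le\Big(\frac{\delta}{2MN}\Big)^M\le\frac\delta{16k^2N^2},$$
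where we used $M\ge2k$. The sum over all $N$ and $k$ is below $\delta/4$. Outside these events, (8) gives $\eta\sum_cD(c)\le\eta M+5M\iota\le6M\iota$ for every fitting script, and so for the actual run. ∎

### B.4. Proof of Lemma 9

**Proof** Consider one episode, conditioned on the history before it. Let $u$ be the values in use, and let $s_t$ and $c_t$ be the state and the cell at time $t$. For each step of the episode put
$$x_t=\max\{0,\ u_t(s_t)-P^+_{c_t}u_{t+1}\},$$
and let $X=\sum_tx_t$. The number $x_t$ is known at time $t$. By its definition, $e^{\eta Z_t}$ is a submartingale, where $Z_t=u_t(s_t)+\sum_{j<t}x_j$.

Let $Y$ be the value of $Z_t$ at the first time $t$ at which the episode ends or $x_0+\dots+x_t>1$. Then $Y\in[0,2]$. In the first case $Y=R+X$, and in the second $Y\le2<2X$. So $Y\le R+2X$ in both cases. Optional stopping gives $\mathbb E^+Y\ge u_0(s_0)\ge\theta+3\eta$, and hence $\mathbb E^-Y\ge\theta+2\eta$ by (2).

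Apply (3) to the variables $Y$ of the successive episodes. Except with probability $e^{-\eta\beta_1}\le\delta/4$, for every episode $N$ that is played,
$$\sum_{e\le N}(\theta+2\eta-R_e)\le\beta_1+2\sum_{e\le N}X_e .$$

It remains to bound the last sum. If $s_t\notin\mathcal K$, then $x_t=0$. If $s_t\in\mathcal K$ and $c_t=c$ has level $n$, then (1) and (4) give
$$x_t\le\frac{\beta_m+D(c)}{\max\{1,n\}}.$$
An episode uses $c$ at most once, and the algorithm replans after any episode in which a level changes. So $c$ is used at most $\max\{1,n\}$ times at level $n$. Summing over the $\ell$ levels and over the cells gives $\sum_{e\le N}X_e\le\ell\sum_c(\beta_m+D(c))$. ∎
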